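# Exact Convergence Conditions for Privacy-Preserving Distributed Stochastic Optimization with Quantized Interaction and Heterogeneous Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homomorphic encryption forces agents to quantize the states they exchange, and an attenuation factor is then used to recover exact convergence. We determine how this factor must be balanced against the stepsizes in the algorithm of Zhou et al. (2026). For convex local objectives, we give a necessary and sufficient condition for almost sure convergence. When only the global objective is convex, we give such a condition for all square-summable attenuation factors and for all power-law schedules. In the power-law case the answer depends on whether the agents have equal weighted degrees. Every resulting region of schedules is strictly larger than the known one. For convex local objectives, the new schedules attain a last-iterate error of order $k^{-2/5+\varepsilon}$ at fixed quantization precision.

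## 1. Introduction

In distributed stochastic optimization, agents minimize a sum of private objectives by combining noisy local gradients with messages from their neighbors. These messages can reveal local data. Proposed defenses include private random stepsizes (Wang and Poor, 2023), random quantization (Wang and Başar, 2023), and injected noise (Wang and Nedić, 2024).

When messages are perturbed, exact convergence is usually obtained with two vanishing sequences: a stepsize $\alpha_k$ and an attenuation factor $\gamma_k$ on the coupling. This design appears in Srivastava and Nedić (2011), and was developed for quantized or lossy links by Doan et al. (2021) and Reisizadeh et al. (2021). The customary conditions for almost sure convergence on convex problems include

$$\sum_k\gamma_k^2<\infty,\qquad \sum_k\alpha_k^2/\gamma_k<\infty. \tag{1}$$

For $\alpha_k\asymp k^{-a}$ and $\gamma_k\asymp k^{-b}$, they read $1/2<b<2a-1$. The same exponents appear in the nonconvex analysis of Chen et al. (2024).

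The closest work is Zhou et al. (2026), which combines Paillier encryption with random diagonal stepsizes. Its main theorem gives almost sure convergence when the global objective is convex and the local objectives are smooth. It requires (1), and also $\sum_k(\sigma_i^k)^2/\gamma_k<\infty$ for the stepsize variances. These conditions are only sufficient, so they do not say which schedules actually work.

Motivated by this gap, we analyze the same algorithm without these three conditions. Theorem 1 treats general schedules, with no monotonicity assumption. Theorem 2 classifies all power laws with $1/2<a\le1$ and $0<b\le1$, on every connected network:

| Problem class | Convergence is guaranteed if and only if | Possible $a$ |
|---|---|---|
| Convex local objectives, unique minimizer | $b<a$ | $a>1/2$ |
| Convex local objectives | $1-a<b<(3a-1)/2$ | $a>3/5$ |
| Convex global objective, equal weighted degrees | $1-a<b<2a-1$ | $a>2/3$ |
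| Convex global objective, unequal weighted degrees | $2-2a<b<2a-1$ | $a>3/4$ |

The last two rows concern the problem class of Zhou et al. (2026). They differ because an agent of larger degree fluctuates more. With nonconvex local objectives, this imbalance can turn unbiased rounding into a force that keeps the network away from every minimizer.

Several ingredients are known. Cancellation of quantization errors in the network average is used by Wang and Başar (2023). The separation $b<a$ is familiar for strongly convex problems (Reisizadeh et al., 2021). The quadratic cost of disagreement for smooth convex local objectives is standard (Koloskova et al., 2020). Our contribution is the exact conditions, the matching counterexamples, and the role of the degrees.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and $y_\pm=\max(\pm y,0)$. For a stacked vector $x=(x_1,\dots,x_n)$, $\bar x$ is the average of its blocks, and $n\times n$ matrices act blockwise. Positive constants $C,c$ are deterministic, do not depend on the iteration, and may change from line to line.

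## 2. Preliminaries

### 2.1 Problem Formulation

A network of $n\ge2$ agents solves

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).$$

Let $\mathcal F^k$ be the history before the random draws of iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F^k]$.

**Assumption 1.** The graph is undirected and connected, with fixed edge weights $w_{ij}=w_{ji}>0$.

Put $w_{ij}=0$ on non-edges and $w_{ii}=-\sum_{j\ne i}w_{ij}$. The matrix $W=[w_{ij}]$ has eigenvalues $0=\rho_1>\rho_2\ge\dots\ge\rho_n$, and we set $\mu=|\rho_2|$. The network is *regular* if all weighted degrees $|w_{ii}|$ are equal.

**Assumption 2.** $F$ is convex and attains its minimum $F^*$. Each $\nabla f_i$ is $L$-Lipschitz. The stochastic gradients satisfy $\mathbb E_kg_i^k=\nabla f_i(x_i^k)$ and $\mathbb E_k\|g_i^k-\nabla f_i(x_i^k)\|^2\le\sigma_g^2$.

Let $\mathcal C_{\rm all}$ be the class of these problems, in any dimension. Let $\mathcal C_{\rm cvx}$ consist of those with every $f_i$ convex, and $\mathcal C_{\rm uni}\subset\mathcal C_{\rm cvx}$ of those that also have a unique minimizer.

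### 2.2 Paillier Encryption and Quantization

Paillier encryption operates on integers and decrypts exactly, so it affects the iterates only through quantization. Each coordinate $x$ is rounded to $\tilde x=\delta\lfloor x/\delta+\mathsf U\rfloor$, where $\delta>0$ is fixed and $\mathsf U$ is a fresh uniform variable on $[0,1)$. The error has mean zero and magnitude at most $\delta$. Its variance is

$$V(x)=\delta^2\{x/\delta\}(1-\{x/\delta\}),$$

where braces denote the fractional part. The function $V$ is bounded and $\delta$-Lipschitz.

### 2.3 Probability Inequalities

We use four standard inequalities. Here $S_k$ is a real martingale starting at zero.

- **Azuma:** if its increments are bounded by constants $c_j$, then $\mathbb P(\max_k|S_k|\ge x)\le2\exp(-x^2/(2\sum c_j^2))$.
- **McDiarmid:** the same bound holds for the deviation from its mean of a function of independent variables, if changing the $j$th variable changes the function by at most $c_j$.
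- **Freedman:** if the increments are bounded by $c$ and their conditional variances sum to at most $v$, then $\mathbb P(|S_k|\ge x)\le2\exp(-x^2/(2v+2cx))$.
- **Paley–Zygmund:** if $Y\ge0$, then $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.

## 3. The Algorithm and Performance Analyses

### 3.1 Privacy-Preserving Algorithm

In the algorithm of Zhou et al. (2026), agent $i$ obtains the weighted differences below through an encrypted exchange and updates

$$x_i^{k+1}=x_i^k+\gamma_k\sum_{j\ne i}w_{ij}(\tilde x_j^k-\tilde x_i^k)-\Lambda_i^kg_i^k. \tag{2}$$

The private diagonal matrices $\Lambda_i^k$ fluctuate around a nominal stepsize $\alpha_k$.

**Assumption 3.** Given $\mathcal F^k$, the stepsizes, gradients and roundings are independent. The diagonal entries of $\Lambda_i^k$ have deterministic conditional mean $\lambda_i^k$ and variance $(\sigma_i^k)^2$, with $\sum_k(|\lambda_i^k-\alpha_k|+(\sigma_i^k)^2)<\infty$.

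**Assumption 4.** The deterministic schedule $\alpha_k,\gamma_k\ge0$ satisfies

$$\sum_k\alpha_k=\sum_k\gamma_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\exp(-c/\gamma_k)<\infty\quad\text{for all }c>0.$$

The last condition, with $\exp(-c/0)=0$, is classical in stochastic approximation (Kushner and Yin, 2003). It holds if $\sum\gamma_k^2<\infty$, and also if $\gamma_k\log k\to0$. Assumptions 1–4 are in force throughout.

**Definition 1.** On a given network, a schedule *solves* a class if all agents converge almost surely to a common minimizer for every problem in the class, every deterministic initial state, and all gradients and stepsizes allowed by Assumptions 2 and 3.

Write $\epsilon^k=\tilde x^k-x^k$ and $\nabla f(x)=(\nabla f_i(x_i))_i$. Then (2) becomes

$$x^{k+1}=(I+\gamma_kW)x^k+\gamma_kW\epsilon^k-\alpha_k\nabla f(x^k)-h^k-\xi^k, \tag{3}$$

where $h_i^k=(\lambda_i^k-\alpha_k)\nabla f_i(x_i^k)$ and $\mathbb E_k\xi^k=0$. The gradients grow at most linearly, so there is a summable deterministic sequence $\kappa_k\ge\alpha_k^2$ with

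$$\|h^k\|\le\kappa_k(1+\|x^k\|),\qquad\mathbb E_k\|\xi^k\|^2\le\kappa_k(1+\|x^k\|)^2. \tag{4}$$

Fix $K$ such that $\gamma_k\le1$ and $\gamma_k|\rho_n|\le1/2$ for $k\ge K$, and take $\kappa_K\ge1$. For $K\le j\le k$, define

$$\pi_{j,k}=\prod_{t=j}^{k-1}(1-\mu\gamma_t),\qquad(\mathcal Pu)_k=\sum_{j=K}^{k-1}\pi_{j+1,k}u_j,$$

$$r_k=(\mathcal P\alpha)_k,\qquad s_k=\Big(\sum_{j=K}^{k-1}\pi_{j+1,k}^2\gamma_j^2\Big)^{1/2}.$$

The sequence $r_k$ measures disagreement caused by differing gradients, and $s_k$ measures disagreement caused by rounding. Note that $\pi_{K,k}\le(\mathcal P\kappa)_k$ for $k>K$.

### 3.2 Convergence Analysis for General Schedules

We first establish five lemmas. Split the indices $k\ge K$ into consecutive blocks $I_m=[t_m,t_{m+1})$ with $1\le\sum_{k\in I_m}\gamma_k\le2$, and put $A_m=\sum_{k\in I_m}\alpha_k$.

**Lemma 1.** Let $u_k\ge0$ be summable and $p\in\{1,2\}$.

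(a) $r_k\to0$ if and only if $A_m\to0$. Also, $\sum\alpha_kr_k^p<\infty$ if and only if $\sum A_m^{p+1}<\infty$.

(b) $s_k\to0$ and $(\mathcal Pu)_k\to0$. If $r_k\to0$, then $\sum\alpha_k(\mathcal Pu)_k<\infty$. If $\sum\alpha_kr_k<\infty$, then $\sum\alpha_k(\mathcal Pu)_k^{1/2}<\infty$.

*Proof.* Every nonnegative sequence $v$ satisfies

$$\max_{k\in I_m}(\mathcal Pv)_k\le C\sum_{l\le m}\exp(-\mu(m-l))\sum_{j\in I_l}v_j.$$

Convolution with a geometric sequence preserves convergence to zero and membership in each $\ell^q$, $q\ge1$. With Hölder's inequality, this gives both "if" statements in (a).

Conversely, $r_k\ge c\sum_{t_m\le j<k}\alpha_j$ for $t_m\le k\le t_{m+1}$. Hence $A_m\le Cr_{t_{m+1}}$ and

$$\sum_{k\in I_m}\alpha_k(r_k+\alpha_k)^p\ge c\int_0^{A_m}t^p\,dt.$$

Since $\sum\alpha_k^{p+1}<\infty$, part (a) follows.

The first display shows that $\max_{I_m}\mathcal Pu$ is summable in $m$. Together with (a) and Cauchy–Schwarz, this proves the claims about $\mathcal Pu$. Finally, $s^2\le\mathcal P(\gamma^2)$ and $\sum_{I_m}\gamma_k^2\le2\max_{I_m}\gamma_k\to0$. ∎

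Define the disagreement $e^k=x^k-\mathbf 1\otimes\bar x^k$, the running bounds

$$M_k=1+\max_{j\le k}\|x^j\|,\qquad X_k=1+\max_{j\le k}\|x^j\|_{L^2},$$

and the accumulated rounding error

$$N^{k+1}=(I+\gamma_kW)N^k+\gamma_kW\epsilon^k,\qquad N^K=0. \tag{5}$$

We will use Abel's inequality: for nonnegative nondecreasing weights $c_j$,

$$\Big\|\sum_{j=l}^kc_jv_j\Big\|\le2c_k\max_{l\le t\le k}\Big\|\sum_{j=l}^tv_j\Big\|. \tag{6}$$

**Lemma 2.** (a) $\|N^k\|\le C$, $\|N^k\|_{L^2}\le Cs_k$, and $N^k\to0$ almost surely.

(b) For $k>K$, $\|e^k\|_{L^2}\le CX_k\omega_k$, where $\omega_k=r_k+s_k+(\mathcal P\kappa)_k^{1/2}$.

(c) If $r_k\to0$, then $\|e^k\|=o(M_k)$ almost surely.

*Proof.* On vectors with zero average, $I+\gamma_kW$ has norm $1-\mu\gamma_k$. The two bounds in (a) follow from $\mathcal P\gamma\le1/\mu$ and orthogonality of martingale differences.

Let $Y_m=\max_{t\in I_m}\|\sum_{j=t_m}^t\gamma_j\epsilon^j\|$. Azuma's inequality gives $\mathbb P(Y_m>\eta)\le C\exp(-c\eta^2/\max_{I_m}\gamma_k)$, which is summable by Assumption 4. Thus $Y_m\to0$ almost surely. Applying (6) on each block and each eigenspace of $W$ gives, for $k\in I_m$,

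$$\|N^k\|\le C\sum_{l\le m}\exp(-\mu(m-l))Y_l\to0.$$

For (b), project (3) onto the vectors with zero average, unroll from $K$, and use (4) and orthogonality of the $\xi^j$.

In the same expansion, the terms not involving $\xi$ have total norm at most $\|N^k\|+CM_k(r_k+(\mathcal P\kappa)_k)=o(M_k)$. The martingale $\sum\xi^j/M_j$ is bounded in $L^2$, so it converges. For fixed $l$, the contribution of the $\xi^j$ with $j<l$ tends to zero. By (6), the rest contribute at most $CM_k\sup_{t\ge l}\|\sum_{j=l}^t\xi^j/M_j\|$. Letting $l\to\infty$ proves (c). ∎

Call a random real sequence $\zeta_k$ *negligible* if, almost surely,

$$\lim_{j\to\infty}\ \sup_{k>j}M_k^{-2}\Big|\sum_{t=j}^{k-1}\zeta_t\Big|=0.$$

Sums of negligible sequences are negligible. By (6), it suffices that $\sum\zeta_k/M_k'$ converge almost surely for some nondecreasing sequence $0<M_k'\le M_k^2$.

Let $G^k=\frac1n\sum_i\nabla f_i(x_i^k)$. Rounding cancels in the average of (3), so for every $u\in\mathbb R^d$,

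$$\|\bar x^{k+1}-u\|^2=\|\bar x^k-u\|^2-2\alpha_k(F(\bar x^k)-F(u))+2\alpha_kD_k(u)+\zeta_k(u), \tag{7}$$

where

$$D_k(u)=F(\bar x^k)-F(u)-\langle G^k,\bar x^k-u\rangle,$$

$$\zeta_k(u)=\|\alpha_kG^k+\bar h^k+\bar\xi^k\|^2-2\langle\bar h^k+\bar\xi^k,\bar x^k-u\rangle.$$

By (4), $\mathbb E\zeta_k(u)\le C\kappa_k(X_k^2+\mathbb E\|u\|^2)$ for $\mathcal F^k$-measurable $u$. For fixed $u$, the series $\sum\zeta_k(u)/M_k^2$ is an $L^2$-bounded martingale plus an almost surely absolutely convergent series. Hence $\zeta_k(u)$ is negligible.

Put $\psi_i=\nabla f_i-\nabla F$ and $\beta^k=\frac1n\sum_i\psi_i(x_i^k)$. Since $\sum_i\psi_i=0$, we have $\|\beta^k\|\le2L\|e^k\|$. We will use three bounds:

$$D_k(u)\le L\|e^k\|\,\|\bar x^k-u\|, \tag{8}$$

$$D_k(u)\le L\|e^k\|^2\quad\text{on }\mathcal C_{\rm cvx}, \tag{9}$$

$$D_k(u)\le L\|e^k\|^2-\langle\beta^k,\bar x^k-u\rangle. \tag{10}$$

The first follows from convexity of $F$ and the Lipschitz bound. For the others, every convex $L$-smooth function $\phi$ satisfies

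$$\langle\nabla\phi(x_i),\bar x-u\rangle\ge\phi(\bar x)-\phi(u)-\tfrac L2\|x_i-\bar x\|^2.$$

Take $\phi=f_i$ for (9) and $\phi=F$ for (10).

**Lemma 3.** Suppose $r_k\to0$.

(a) If $\alpha_k\mathbb ED_k(x^*)\le u_kX_k^2$ for some minimizer $x^*$ and summable $u_k\ge0$, then $\sup X_k<\infty$ and $\sum\alpha_k\mathbb E[F(\bar x^k)-F^*]<\infty$.

(b) If, for each minimizer $x^*$, the sequence $\alpha_kD_k(x^*)$ is bounded above by a negligible sequence, then all agents converge almost surely to a common minimizer.

*Proof.* (a) Sum the expectation of (7) from $j$ to $k-1$. Using $\|x^k\|^2=n\|\bar x^k\|^2+\|e^k\|^2$ and Lemma 2(b), we obtain $\mathbb E\|x^k\|^2\le C_j+\eta_jX_k^2$ for $k>j$, with $\eta_j\to0$. Fixing a large $j$ and taking running maxima bounds $X_k$. Summing (7) once more gives the second claim.

(b) The same argument, applied pathwise with Lemma 2(c), bounds $M_k$. The negligible sequences then have convergent sums. By (7), $\|\bar x^k-x^*\|$ converges and $\sum\alpha_k(F(\bar x^k)-F^*)<\infty$.

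Almost surely this holds for a countable dense set of minimizers, and hence for all of them. Since $\sum\alpha_k=\infty$, some cluster point of $\bar x^k$ is a minimizer, and the whole sequence must converge to it. Lemma 2(c) gives $e^k\to0$. ∎

**Lemma 4.** If $r_k\to0$, the schedule solves $\mathcal C_{\rm uni}$.

*Proof.* Let $\mathbf x^*=\mathbf 1\otimes x^*$ and

$$B(x)=\sum_i\big[f_i(x_i)-f_i(x^*)-\langle\nabla f_i(x^*),x_i-x^*\rangle\big].$$

This function is convex, $0\le B(x)\le\frac L2\|x-\mathbf x^*\|^2$, and $B(\mathbf 1\otimes v)=n(F(v)-F^*)$. Define

$$y^{k+1}=(I+\gamma_kW)y^k+\gamma_kW\epsilon^k-\alpha_k\nabla f(\mathbf x^*),\qquad y^K=0.$$

Since $\nabla f(\mathbf x^*)$ has zero average, $\|y^k\|\le\|N^k\|+Cr_k$. Thus $y^k$ is uniformly bounded and tends to zero.

Put $z^k=x^k-\mathbf x^*-y^k$. Then $z^{k+1}=\hat z^k-h^k-\xi^k$, where $\hat z^k=(I+\gamma_kW)z^k-\alpha_k\nabla B(x^k)$. Convexity gives $\langle\nabla B(x^k),z^k\rangle\ge B(x^k)-\frac L2\|y^k\|^2$. Also, $\langle z,Wz\rangle+\gamma_k\|Wz\|^2\le0$ for all $z$. Therefore

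$$\|z^{k+1}\|^2\le\|z^k\|^2-\alpha_k\big(2B(x^k)-L\|y^k\|^2\big)+\zeta_k', \tag{11}$$

where $\zeta_k'=\|z^{k+1}\|^2-\|\hat z^k\|^2+2\alpha_k^2\|\nabla B(x^k)\|^2$ is negligible for the same reason as $\zeta_k(u)$.

Fix a sample path and $\eta>0$. Call $k$ *high* if $\|z^k\|\ge\eta M_k$. The vectors $v^k=(x^k-\mathbf x^*)/M_k$ are bounded. By Lemma 2(c), their cluster points along high indices are nonzero consensus vectors. Convexity gives $B(x^k)\ge B(\mathbf x^*+v^k)$. Since the minimizer is unique, $2B(x^k)-L\|y^k\|^2$ is bounded below by some $c'>0$ at all large high indices.

If every index from some large $j$ onward were high, (11) would give

$$\eta^2M_k^2\le\|z^j\|^2-c'\sum_{t=j}^{k-1}\alpha_t+\eta^2M_k^2$$

for all $k>j$, which is impossible. So the last non-high index before $k$ tends to infinity with $k$. Summing (11) from that index gives $\|z^k\|^2\le(\eta^2+o(1))M_k^2$.

As $\eta$ is arbitrary, $\|x^k-\mathbf x^*\|=o(M_k)$. This forces $M_k$ to be bounded, and then $x^k\to\mathbf x^*$. ∎

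**Lemma 5.** A schedule that solves $\mathcal C_{\rm uni}$ has $r_k\to0$. One that solves $\mathcal C_{\rm cvx}$ has $\sum\alpha_k(r_k^2+s_k^2)<\infty$. One that solves $\mathcal C_{\rm all}$ has $\sum\alpha_kr_k<\infty$.

*Proof.* Use exact gradients and $\Lambda_i^k=\alpha_kI$. Choose a unit vector $q$ with $Wq=-\mu q$, so that $\sum q_i=0$. For a chosen coordinate $v$, put $z_k=q^Tv^k$ and $\phi_k=-\sum_iq_i\partial_vf_i(x_i^k)$. Then

$$z_k=\pi_{K,k}z_K+\nu_k+(\mathcal P(\alpha\phi))_k,\qquad\nu_k=-\mu\sum_{j=K}^{k-1}\pi_{j+1,k}\gamma_jq^T\epsilon_v^j. \tag{12}$$

By Lemma 2(a), $\nu_k$ is uniformly bounded and tends to zero. If $\liminf\phi_k\ge1$, then for a finite random $C'$,

$$z_k\ge r_k/2+\nu_k-C'\pi_{K,k}. \tag{13}$$

*The class $\mathcal C_{\rm uni}$.* Take $f_i(v)=v^2/2-q_iv$. Convergence gives $z_k\to0$ and $\phi_k\to1$, so (13) gives $r_k\to0$. The classes are nested, so we may assume $r_k\to0$ below. Lemma 1 then gives $\sum\alpha_k\pi_{K,k}<\infty$.

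*The class $\mathcal C_{\rm cvx}$.* Use coordinates $x=(u,v)$, shifted so that $v=0$ is the midpoint of a quantization cell. Let $\mathcal H(x)=\|x\|^2/2$ for $\|x\|\le1$ and $\mathcal H(x)=\|x\|-1/2$ otherwise. Take

$$f_i(x)=\mathcal H(x)-u-q_iv.$$

These functions are convex and $1$-smooth, and the minimizers of $F$ form the ray $\{u\ge1,v=0\}$. The gradient $\nabla\mathcal H(x)=x/\max(1,\|x\|)$ lies in the unit disc, so $1-\partial_u\mathcal H\ge(\partial_v\mathcal H)^2/2$. Hence

$$\bar u^{k+1}-\bar u^k\ge\frac{\alpha_k}{2n}\sum_i\frac{(v_i^k)^2}{\max(1,\|x_i^k\|^2)}.$$

Convergence therefore implies $\sum\alpha_k\|v^k\|^2<\infty$.

We have $|\phi_k-1|\le\|v^k\|$, so Cauchy–Schwarz gives $|(\mathcal P(\alpha\phi))_k-r_k|^2\le r_k(\mathcal P(\alpha\|v\|^2))_k$. Lemma 1(b) and (12) now yield

$$\sum_k\alpha_k(r_k+\nu_k)^2<\infty\quad\text{almost surely}. \tag{14}$$

Define $\nu_k'$ like $\nu_k$, but replace $q^T\epsilon_v^j$ by an independent fair choice of $\pm\delta$ whenever $\max_i|v_i^j|>\delta/4$. Only finitely many terms are replaced, so (14) also holds for $\nu'$. The new increments are centered and bounded, with conditional variance at least $3\delta^2/16$. Thus $\mathbb E\nu_k'=0$ and $\mathbb E(\nu_k')^2\ge cs_k^2$. Azuma's inequality gives $\mathbb E(\nu_k')^4\le Cs_k^4$.

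Put $Y_T=\sum_{k\le T}\alpha_k(r_k+\nu_k')^2$ and $S_T=\sum_{k\le T}\alpha_k(r_k^2+s_k^2)$. Then $\mathbb EY_T\ge cS_T$ and $\|Y_T\|_{L^2}\le CS_T$. By Paley–Zygmund, $Y_T\ge cS_T/2$ with probability bounded away from zero. Since $Y_\infty<\infty$ almost surely, $S_T$ is bounded.

*The class $\mathcal C_{\rm all}$.* Take $f_i(v)=\frac12(1-v)_+^2-\frac12q_iv^2$. The minimizers of $F$ are the points $v\ge1$. Under convergence, $\phi_k$ tends to the common limit, so (13) applies. Since $\bar v^{k+1}-\bar v^k\ge\alpha_kz_k/n$, the sums $\sum_{k\le T}\alpha_k(r_k/2+\nu_k)$ are almost surely bounded above.

Now put $S_T=\sum_{k\le T}\alpha_kr_k$. For $j\le k$, we have $\mathbb E\nu_j\nu_k=\pi_{j,k}\mathbb E\nu_j^2\le C\pi_{j,k}$. Therefore

$$\mathbb E\Big(\sum_{k\le T}\alpha_k\nu_k\Big)^2\le C(1+S_T).$$

If $S_T\to\infty$, the preceding sums divided by $S_T$ tend to $1/2$ in probability, a contradiction. ∎

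**Theorem 1.** Under Assumptions 1–4, the following hold on every network.

1. The schedule solves $\mathcal C_{\rm uni}$ if and only if $r_k\to0$.
2. It solves $\mathcal C_{\rm cvx}$ if and only if $\sum\alpha_k(r_k^2+s_k^2)<\infty$.
3. It solves $\mathcal C_{\rm all}$ if $\sum\alpha_k(r_k+s_k)<\infty$, and only if $\sum\alpha_k(r_k+s_k^2)<\infty$.
4. When $\sum\gamma_k^2<\infty$, it solves $\mathcal C_{\rm all}$ if and only if $\sum\alpha_kr_k<\infty$.

*Proof.* Lemma 5 gives all the necessity statements, and Lemma 4 completes part 1.

For sufficiency, take $p=2$ in part 2 and $p=1$ in part 3. Lemma 1 gives $r_k\to0$ and $\sum\alpha_k\omega_k^p<\infty$. By Lemma 2(b), the right side of (9), respectively (8), has expectation at most $CX_k^2\omega_k^p$ at $u=x^*$. Lemma 3(a) bounds $X_k$. Thus $\alpha_kD_k(x^*)$ has an almost surely summable upper bound, and Lemma 3(b) applies.

Part 4 follows from part 3 and Lemma 1(b), because $s^2\le\mathcal P(\gamma^2)$. ∎

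**Remark 1.** Theorem 1 contains the convergence theorem of Zhou et al. (2026). With $\alpha_k=\frac1n\sum_i\lambda_i^k$, their hypotheses imply Assumptions 3 and 4. Cauchy–Schwarz gives $A_m^2\le2\sum_{I_m}\alpha_k^2/\gamma_k$, so part 4 applies.

Update (2) uses one rounding per agent and iteration. If each message is rounded separately and $\sum\gamma_k^2<\infty$, all sufficiency statements remain valid: include the rounding term in $\xi^k$ and set $\epsilon^k=0$ in (3).

### 3.3 Convergence Analysis for Power-Law Schedules

We now close the gap in part 3 of Theorem 1 for

$$\alpha_k=c_1(k+1)^{-a},\qquad\gamma_k=c_2(k+1)^{-b},\qquad\tfrac12<a\le1,\quad0<b\le1, \tag{15}$$

where $c_1,c_2>0$. If $b\ge a$, then $A_m\ge c$ and none of the classes is solved. Assume $b<a$. For large $k$ and $k/2\le j\le k$, we have $-\log\pi_{j,k}\asymp(k-j)\gamma_k$. Summing geometric series gives

$$r_k\asymp k^{b-a},\qquad s_k\asymp k^{-b/2}. \tag{16}$$

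The coefficient of $\epsilon^j$ in $N^k$ is the symmetric matrix $\Phi_{j,k}=\gamma_jW\prod_{l=j+1}^{k-1}(I+\gamma_lW)$. For fixed $\theta<1$, large $t$, and $t\le k\le t+2t^\theta$,

$$\Sigma^{t,k}:=\sum_{j=t}^{k-1}\Phi_{j,k}^2=-\frac{\gamma_k}2W+O\big(\gamma_k(\gamma_k+k^{\theta-1}+\pi_{t,k})\big). \tag{17}$$

Indeed, for an eigenvalue $\rho<0$, write

$$\gamma_j^2\rho^2=\frac{\gamma_j|\rho|}{2-\gamma_j|\rho|}\big(1-(1+\gamma_j\rho)^2\big).$$

The fraction equals $\frac12\gamma_k|\rho|(1+O(\gamma_k+k^{\theta-1}))$, and the remaining sum telescopes. Thus the variance of an agent's accumulated rounding error is governed by its weighted degree.

On a regular network, the leading biases therefore cancel. We prove this by Lindeberg's replacement method with Gaussian smoothing, as used for martingales by Bolthausen (1982).

**Lemma 6.** Suppose the network is regular and $b<\theta<a$. For large $k$, put $t=t(k)=k-\lceil k^\theta\rceil$ and

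$$\varpi_k=k^{-b}\log k+k^{\theta-a}+\Big(\sum_{j=t}^{k-1}\kappa_j\Big)^{1/2}.$$

Then $\|\mathbb E_t\beta^k\|_{L^2}+\|\bar x^k-\bar x^t\|_{L^2}\le CX_k\varpi_k$.

*Proof.* Write $\gamma=\gamma_k$. Sums over $j$ run from $t$ to $k-1$. For $t\le j\le k$, decompose

$$x^j=\mathbf 1\otimes\bar x^t+Y^j+\Delta^j,$$

where $Y$ follows (5) from $Y^t=0$. Equations (3) and (4) give $\|\Delta^j\|_{L^2}\le CX_k(\pi_{t,j}+\varpi_k)$. Since $\pi_{t,k}$ decays faster than any power of $k$, both $\Delta^k$ and

$$\varsigma=\gamma+\gamma\sum_j\pi_{j,k}\mathbb E_t\|\Delta^j\|$$

have $L^2$ norm at most $CX_k\varpi_k$. This already bounds $\bar x^k-\bar x^t=\bar\Delta^k$.

Condition on $\mathcal F^t$ and fix a coordinate $l$. Put

$$V_l=V(\bar x_l^t),\qquad d_j=\sum_i\mathbb E_t|V(x_{il}^j)-V_l|,\qquad y=\max_{t\le j\le k}\pi_{j,k}\mathbb E_t\|Y_{\cdot l}^j\|.$$

Since $V$ is Lipschitz, $\pi_{j,k}d_j\le C(y+\mathbb E_t\|\Delta^j\|)$. Orthogonality of the rounding errors then gives

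$$y^2\le C\gamma^2\sum_j\pi_{j,k}^2(V_l+d_j)\le C\gamma(V_l+y+\varsigma).$$

As $\gamma\le\varsigma$, we obtain $y\le C(\sqrt{\gamma V_l}+\varsigma)$. Hence

$$\pi_{j,k}d_j\le C\big(\sqrt{\gamma V_l}+\varsigma+\mathbb E_t\|\Delta^j\|\big). \tag{18}$$

Consider $\mathbb E_t\psi_i(\bar x^t+Y_i^k)$, where $Y^k=\sum_j\Phi_{j,k}\epsilon^j$. Adding an independent $\mathcal N(0,\varsigma^2I)$ vector to the argument changes this expectation by $O(\varsigma)$. Now replace the scalar errors $\epsilon_{i'l}^j$ one at a time, from the latest to the earliest, by independent $\mathcal N(0,V_l)$ variables.

Put $n_j=\min(k-j,1/\gamma)$ and $\tau_j^2=\varsigma^2+\gamma^2V_ln_j$. When an error of time $j$ is replaced, coordinate $l$ of the argument already contains an independent Gaussian of variance at least $c\tau_j^2$. This follows from $\varsigma\ge\gamma$ and from $(\Phi_{j',k}^2)_{ii}\ge c\gamma^2$ for $1\le k-j'\le1/\gamma$. Smoothing a Lipschitz function by this Gaussian bounds its second and third derivatives in coordinate $l$ by $C/\tau_j$ and $C/\tau_j^2$.

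Expand each replacement to second order. The first-order terms vanish by conditional centering. The second-order terms differ only through the conditional variances. The third absolute moment of either variable is at most $C$ times its variance. Since $\|\Phi_{j,k}\|\le C\gamma\pi_{j,k}$, the total cost for coordinate $l$ is at most

$$C\sum_j\Big(\frac{\gamma^2\pi_{j,k}^2d_j}{\tau_j}+\frac{\gamma^3\pi_{j,k}^3(V_l+d_j)}{\tau_j^2}\Big).$$

By (18) and $\tau_j\ge\varsigma\ge\gamma$, this is at most

$$C\sum_j\pi_{j,k}\Big(\frac{\gamma^{3/2}}{\sqrt{n_j}}+\gamma^2+\frac{\gamma^2\mathbb E_t\|\Delta^j\|}{\varsigma}+\frac\gamma{n_j}\Big)\le C\gamma\log k.$$

After removing the added Gaussian, we have

$$\mathbb E_t\psi_i(\bar x^t+Y_i^k)=\mathbb E_t\psi_i\Big(\bar x^t+\sqrt{\Sigma_{ii}^{t,k}}\,Z\Big)+O(\varsigma+\gamma\log k),$$

where $Z\sim\mathcal N(0,\operatorname{diag}(V_1,\dots,V_d))$. By (17) and regularity, the square roots differ across agents by $O(\varpi_k)$. Sum over $i$ and use $\sum_i\psi_i=0$ and the bound on $\Delta^k$. ∎

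On an irregular network, the unequal variances can create a barrier.

**Lemma 7.** Suppose the network is not regular, $b<a$, and $b\le2-2a$. Then (15) does not solve $\mathcal C_{\rm all}$.

*Proof.* Label the agents so that $|w_{11}|>|w_{22}|$. Use coordinates $(u,v)$, shifted so that $v=1$ is the midpoint of a quantization cell. Let $S$ be standard normal, choose $c_0>0$ with $c_0\sup\alpha_k\le1/2$, and set

$$F(u,v)=\frac{c_0}2\mathbb E(Sv-u)_+^2,\qquad f_1=F+\frac H2(1-v)_+^2,\qquad f_2=F-\frac H2(1-v)_+^2.$$

Put $f_i=F$ for $i>2$. The constant $H>0$ is chosen below. This problem lies in $\mathcal C_{\rm all}$, and its minimizers are $\{u\ge0,v=0\}$.

Use exact gradients and $\Lambda_i^k=\alpha_kI$, and start every agent at $(0,v_0)$. Put $y_i=v_i-1$, and let $\mathcal T$ be the first $k$ with $\bar y^k<0$. It suffices to show that $\mathbb P(\mathcal T=\infty)\ge1/2$ for large $v_0$. The average obeys

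$$\bar y^{k+1}-\bar y^k=\frac{\alpha_k}n\Big(H\big[(y_1^k)_--(y_2^k)_-\big]-\sum_i\partial_vF(x_i^k)\Big). \tag{19}$$

Write $\ell_k=k^{-b/2}$. All constants, thresholds and $o(\cdot)$ bounds below are deterministic and independent of $v_0$.

*Step 1: the pull of $F$ is weak.* Put $p(u)=\mathbb E(S-u)_+$ and $\Psi(u)=\int_0^udz/p(z)$. The function $-\partial_uF=c_0\mathbb E(Sv-u)_+$ is convex, and it is even in $v$. For $k<\mathcal T$, Jensen's inequality therefore gives $\bar u^{k+1}\ge\bar u^k+c_0\alpha_kp(\bar u^k)$. Since $\Psi$ is convex and increasing, and $a<1$,

$$\Psi(\bar u^k)\ge c_0\sum_{j<k}\alpha_j\ge ck^{1-a}.$$

With $\varphi$ the normal density, as $u\to\infty$ we have $\mathbb P(S>u)\sim\varphi(u)/u$, $p(u)\sim\varphi(u)/u^2$, and $\Psi(u)\sim u/\varphi(u)$. Thus $\Psi(u)\mathbb P(S>u)$ is bounded on $[0,\infty)$. Gaussian integration by parts gives $\partial_vF=c_0v\,\mathbb P(Sv>u)$. Using $b\le2-2a$, we obtain

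$$0\le\partial_vF(\bar u^k,1)\le C_0k^{a-1}\le C_0\ell_k\qquad(1\le k<\mathcal T), \tag{20}$$

where $C_0$ does not depend on $H$.

Also, $(\bar u^k)^2\ge c\log k$ for large $k<\mathcal T$. So on the unit ball around $(\bar u^k,1)$, the Lipschitz constant of $\nabla F$ is at most

$$c_0\mathbb E\big[(1+S^2)\mathbf 1\{S>(\bar u^k-1)/2\}\big]\le Ck^{-c}. \tag{21}$$

*Step 2: a favorable event.* Fix $\theta\in(b,a)$. For each large integer $t$, let $J_t$ be the set of integers in $[t,t+t^\theta)$, and put $\mathsf A_t=\sum_{J_t}\alpha_k\asymp t^{\theta-a}$.

Let $\epsilon_i^{\circ k}$ be the error that agent $i$'s uniform variable would produce at $v=1$. These are independent fair choices of $\pm\delta/2$. On $J_t$, define two solutions of (5) starting from zero at time $t$:

- $Z^k$ is driven by $\epsilon^{\circ k}$.
- $U^k$ is driven by $(\epsilon_v^k-\epsilon^{\circ k})\mathbf 1\{\max_i|y_i^k|\le3\ell_t\log t\}$.

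We claim that for some $\eta>0$ independent of $H$, with probability at least $1/2$, all large $t$ satisfy

$$\|N^t\|\le\ell_t\log t,\qquad\max_{k\in J_t}\|U^k\|\le\frac{\ell_t}{\log t},\qquad\sum_{k\in J_t}\alpha_k\big[(Z_1^k)_--(Z_2^k)_-\big]\ge4\eta\ell_t\mathsf A_t. \tag{22}$$

The first bound fails with probability at most $C\exp(-c\log^2t)$, by Azuma's inequality and (16).

For the second, when $|y|<\delta/2$ the coupled roundings of $1+y$ and $1$ differ with probability $|y|/\delta$. The difference of their errors thus has variance at most $\delta|y|$. Each entry of $U^k$ is therefore a martingale sum with increments $O(\ell_t^2)$ and total conditional variance $O(\ell_t^3\log t)$. Freedman's inequality and a union bound give failure probability at most $C\exp(-t^c)$.

For the third, $Z^k$ has covariance $\delta^2\Sigma^{t,k}/4$ and independent summands of size $O(\ell_t^2)$. By (17), the Lindeberg central limit theorem and uniform integrability,

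$$\mathbb E(Z_i^k)_-=\Big(\delta\sqrt{c_2|w_{ii}|/(16\pi)}+o(1)\Big)\ell_t$$

uniformly for $k\in J_t$ with $k-t\ge t^{(b+\theta)/2}$. The remaining indices form a vanishing fraction of $J_t$ and have means $O(\ell_t)$. Since $|w_{11}|>|w_{22}|$, the sum in (22) has mean $(8\eta+o(1))\ell_t\mathsf A_t$ for some $\eta>0$. Changing one of its $O(t^\theta)$ signs changes it by $O(t^{-a})$. McDiarmid's inequality gives failure probability at most $2\exp(-ct^{\theta-b})$.

All three failure probabilities are summable in $t$, which proves the claim. We work on this event from now on.

*Step 3: the disagreement follows the rounding.* For $k<\mathcal T$, all $f_i$ have the same gradient at $\bar x^k$. Hence the zero-average part of $\nabla f(x^k)$ has norm at most $L\|e^k\|$. Since $e^0=0$ and $\alpha_k=o(\gamma_k)$, recursion (3) gives $\|e^k\|\le C$ for $k\le\mathcal T$. For $K\le k<\mathcal T$, it also gives

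$$\|e^{k+1}-N^{k+1}\|\le(1-\mu\gamma_k+L\alpha_k)\|e^k-N^k\|+L\alpha_k\|N^k\|.$$

Consequently, for large $k\le\mathcal T$,

$$\|e^k-N^k\|\le Ck^{b-a}\ell_k\log k=o(\ell_k),\qquad\|e^k\|\le2\ell_k\log k. \tag{23}$$

Combining (19), (20) and (23), for large $k<\mathcal T$ we have

$$|\bar y^{k+1}-\bar y^k|\le C\alpha_k(\bar y^k+\ell_k\log k). \tag{24}$$

*Step 4: the barrier holds.* Call $t$ *safe* if $t<\mathcal T$ and $\bar y^t\ge\eta\ell_t/2$. We show that every sufficiently large safe time is followed by another. If $\bar y^t\ge\eta\ell_t$, then (24) shows that $t+1$ is safe.

Otherwise, $\eta\ell_t/2\le\bar y^t<\eta\ell_t$. Since $\mathsf A_t\log t\to0$, induction with (24) gives $0<\bar y^k\le2\eta\ell_t$ throughout $J_t$ and at the next index $t'$. By (23), the indicator in the definition of $U$ equals one on $J_t$. Therefore

$$\|e_v^k-Z^k\|\le\pi_{t,k}\ell_t\log t+o(\ell_t),\qquad k\in J_t.$$

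The first term has little effect, because $\sum_{J_t}\alpha_k\pi_{t,k}\log t=O(t^{b-a}\log t)=o(\mathsf A_t)$. Moreover,

$$(y_1^k)_--(y_2^k)_-\ge(e_{v,1}^k)_--(e_{v,2}^k)_--2\eta\ell_t.$$

Equations (20), (21) and (23) give $\partial_vF(x_i^k)\le(C_0+o(1))\ell_t$. Summing (19) and using (22), we obtain

$$\bar y^{t'}-\bar y^t\ge\big(2\eta H/n-C_0-o(1)\big)\ell_t\mathsf A_t.$$

Fix $H>nC_0/(2\eta)$. Then $t'$ is safe whenever $t$ is at least some deterministic $t_*$.

Finally, $|\partial_vF|\le c_0|v|$ and $\|e^k\|\le C$ give $\bar v^{k+1}\ge\bar v^k/2-C$ for all $k<\mathcal T$. A large enough $v_0$ therefore makes $t_*$ safe. Hence $\mathcal T=\infty$ on the favorable event. ∎

**Theorem 2.** Under Assumptions 1–3, the schedule (15) solves

1. $\mathcal C_{\rm uni}$ if and only if $b<a$;
2. $\mathcal C_{\rm cvx}$ if and only if $1-a<b<(3a-1)/2$;
3. $\mathcal C_{\rm all}$ on a regular network if and only if $1-a<b<2a-1$;
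4. $\mathcal C_{\rm all}$ on any other network if and only if $2-2a<b<2a-1$.

*Proof.* Theorem 1, (16) and Lemma 7 give everything except sufficiency in part 3. For that part, apply Lemma 6 with $b<\theta<2a-1$. Cauchy–Schwarz gives

$$\sum_k\alpha_k\Big(\sum_{j=t(k)}^{k-1}\kappa_j\Big)^{1/2}\le\Big(\sum_k\alpha_k^2k^\theta\Big)^{1/2}\Big(C\sum_j\kappa_j\Big)^{1/2}<\infty.$$

Together with $a+b>1$ and $2a-\theta>1$, this shows $\sum\alpha_k\varpi_k<\infty$. Lemma 1 and (16) give $\sum\alpha_k\omega_k^2<\infty$.

For a minimizer $x^*$, put $\chi_k=\langle\beta^k-\mathbb E_{t(k)}\beta^k,\bar x^{t(k)}-x^*\rangle$. By (10) and Lemmas 2 and 6,

$$D_k(x^*)\le-\chi_k+R_k,\qquad\mathbb E|R_k|\le CX_k^2(\omega_k^2+\varpi_k).$$

Since $\mathbb E\chi_k=0$, Lemma 3(a) bounds $X_k$. Thus $\sum\alpha_k|R_k|<\infty$ almost surely.

The variables $\chi_k/M_{t(k)}$ are $\mathcal F^k$-measurable, bounded in $L^2$, and centered given $\mathcal F^{t(k)}$. Cut the large indices into consecutive intervals of the form $[j,j+\lceil2j^\theta\rceil)$. The sums of $\alpha_k\chi_k/M_{t(k)}$ over even-numbered intervals are martingale differences, and so are those over odd-numbered intervals.

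The sum of absolute values over the interval starting at $j$ has $L^2$ norm $O(j^{\theta-a})$. The squares of these norms total at most $C\sum_kk^{\theta-2a}<\infty$. So both martingales converge, and the fluctuations within intervals tend to zero almost surely.

Hence $\sum\alpha_k\chi_k/M_{t(k)}$ converges, and $\alpha_k\chi_k$ is negligible. Lemma 3(b) completes the proof. ∎

The larger region also permits faster convergence. We use the suffix-averaging argument of Shamir and Zhang (2013).

**Theorem 3.** Consider a problem in $\mathcal C_{\rm cvx}$ and a schedule (15) with $1-a<b<(3a-1)/2$. Suppose $|\lambda_i^k-\alpha_k|+(\sigma_i^k)^2=O(k^{-1-\eta})$ for some $\eta>0$. Then every agent satisfies

$$\mathbb EF(x_i^k)-F^*=o(k^{a-1}).$$

In particular, $b=2/5$ and $a=3/5+\varepsilon$ give $o(k^{-2/5+\varepsilon})$ for $0<\varepsilon\le2/5$.

*Proof.* After decreasing $\eta$, we may take $\kappa_k+\alpha_k\omega_k^2=O(k^{-1-\eta})$. Put $q_k=\mathbb EF(\bar x^k)-F^*$. Lemma 3(a) gives $\sup X_k<\infty$ and $\sum\alpha_kq_k<\infty$.

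For $T/2\le j\le T$, let $S_j=\sum_{k=j}^T\alpha_k$ and $Q_j=S_j^{-1}\sum_{k=j}^T\alpha_kq_k$. Sum the expectation of (7) with $u=\bar x^j$, and use (9). This gives $Q_j-q_j\le CT^{a-1-\eta}$. Therefore, for $j<T$,

$$Q_{j+1}-Q_j=\frac{\alpha_j(Q_j-q_j)}{S_{j+1}}\le\frac{CT^{a-1-\eta}}{T-j}.$$

It follows that $q_T=Q_T\le Q_{\lceil T/2\rceil}+CT^{a-1-\eta}\log T=o(T^{a-1})$.

Finally, smoothness gives $F(x_i^T)-F^*\le2(F(\bar x^T)-F^*)+L\|e^T\|^2$, and $\mathbb E\|e^T\|^2=O(T^{a-1-\eta})$. ∎

**Remark 2.** Under (1), the exponent $1-a$ stays below $1/4$. The improvement requires no change to the encrypted exchange or the precision. We make no new privacy claim, but Theorems 1 and 2 allow stronger stepsize randomization. For example, $\sigma_i^k=(k+1)^{-0.51}$ is admissible for every convergent schedule.

## 4. Numerical Example

We evaluate the conditions at concrete parameter values, without simulation. The experiment of Zhou et al. (2026) uses $\alpha_k\sim0.005k^{-0.6}$ and $\gamma_k\sim10k^{-0.81}$. Here $\alpha_k/\gamma_k\to\infty$, so (1) fails and $A_m\to\infty$. By the first example in Lemma 5, this schedule does not guarantee convergence even for scalar quadratics. The ratio grows only like $5\times10^{-4}k^{0.21}$, so a finite experiment need not show the failure.

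The exponents $(a,b)=(0.7,0.35)$ violate both conditions in (1). By Theorem 2, they solve $\mathcal C_{\rm cvx}$ on every network, and they solve $\mathcal C_{\rm all}$ exactly on the regular networks. The exponents $(0.9,0.3)$ also violate (1), but they solve $\mathcal C_{\rm all}$ on every network.

## 5. Conclusions

Under Assumptions 1–4, we have characterized the schedules for which the encrypted distributed stochastic gradient algorithm converges almost surely with convex local objectives. When only the global objective is convex, the characterization covers all square-summable attenuation factors and all power laws, on every connected network. For other schedules in that class, Theorem 1 leaves a gap between its necessary and sufficient conditions. Theorem 2 shows that any condition closing this gap must distinguish regular from irregular networks.
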